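\documentclass[prb,aps,12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}

\begin{document}

\title{Level compressibility of critical unitary random matrices:\\
An elementary derivation of the second virial coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider almost diagonal Gaussian random matrices of the unitary class
with off-diagonal variances $\sim b^2|i-j|^{-2}$. Kravtsov, Yevtushenko and
Cuevas found that the virial series for their level compressibility begins
with $1-\sqrt2\,\pi b+(8/\sqrt3-4)(\pi b)^2$, and so departs at second order
from that of the Moshe--Neuberger--Shapiro model. We give a short proof of
this result. After one subtraction, Heron's formula makes the three-level
term absolutely integrable, and its integral is elementary. No cutoff and no
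Bessel or Struve functions are needed. The passage from lattice sums to
integrals is proved for both open and periodic boundary conditions. As in
the original work, the series is understood term by term, and its
convergence is not addressed.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Critical banded matrices and the MNS model}

Power-law banded random matrices (PLBRM) \cite{MF,KM,ME} are a standard
model of the Anderson transition. In the critical unitary ensemble, $H$ is an
$N\times N$ Hermitian matrix with independent centered Gaussian entries
$H_{i\le j}$. The off-diagonal ones are complex with uniform phases, and
\begin{equation}\label{model}
 \langle H_{ii}^2\rangle=\frac12,\qquad
 \langle|H_{ij}|^2\rangle=\frac{b^2}{2(d_{ij}^2+b^2)},\qquad
 d_{ij}=\begin{cases}|i-j| & \text{(chain)},\\[2pt]
 \frac N\pi\sin\frac{\pi|i-j|}{N} & \text{(ring)}.\end{cases}
\end{equation}
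Everything below applies equally to the variance $b^2/2d_{ij}^2$. Note that
$d_{ij}$ is a Euclidean distance, the sites being placed on a line or on a
circle of diameter $N/\pi$.

A close relative of (\ref{model}) is the exactly solvable model of Moshe,
Neuberger and Shapiro (MNS) \cite{MNS}. It can be viewed as the ring with
random, mutually repelling positions of the sites \cite{KM}.

\subsection{Spectral statistics of the two models}

The level compressibility $\chi$ is the limit of the spectral form-factor at
the band center, when first $N\to\infty$ and then the time $\tau$, measured
in units of the inverse level spacing, tends to zero \cite{CKL}. For the
unitary MNS model it is known exactly \cite{NK,KYC}:
\begin{equation}\label{Li}
 \chi_{\rm MNS}=\frac{{\rm Li}_{-1/2}(-\zeta)}{{\rm Li}_{1/2}(-\zeta)}
 =1-\frac{\zeta}{\sqrt2}+\Bigl(\frac2{\sqrt3}-\frac12\Bigr)\zeta^2+\dots,
 \qquad \zeta=e^{2\pi b}-1 .
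\end{equation}
Thus
\begin{equation}\label{MNS}
 \chi_{\rm MNS}=1-\sqrt2\,\pi b
 +\Bigl(\frac8{\sqrt3}-2-\sqrt2\Bigr)(\pi b)^2+\dots
\end{equation}

For PLBRM with small $b$ one uses the {\it virial expansion} in the number
of interacting levels. It grew out of Levitov's analysis of resonant pairs
\cite{Levitov} and was developed in Refs.~[\onlinecite{YK,YO}]. Its linear
term \cite{ME,YK} agrees with (\ref{MNS}). Kravtsov, Yevtushenko and Cuevas
\cite{KYC} computed the next one. Their result, as corrected in the erratum,
is
\begin{equation}\label{main}
 \chi_{\rm PLBRM}=1-\sqrt2\,\pi b
 +\Bigl(\frac8{\sqrt3}-4\Bigr)(\pi b)^2+\dots
\end{equation}

\subsection{Formulation of the problem}

The only derivation of (\ref{main}) known to us is that of
Ref.~[\onlinecite{KYC}]. It starts from a triple power series for the
three-level term and sums it under a Hankel integral. It then introduces a
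short-distance cutoff, passes to Fourier space, and expresses the values on
the branch cut through Bessel and Struve functions. Two logarithmic
divergences have to cancel, and repeated integrations by parts lead to two
Bessel--Struve integrals, each requiring its own regularization.

Our aim is to remove these steps. We keep the series and the Hankel integral,
and replace the rest by one observation: {\it the part of the integrand that
diverges at short distances does not depend on the Hankel variable}, so it
can be dropped. What remains is an absolutely integrable algebraic function,
which we integrate in polar coordinates.

Section \ref{VE} defines the virial coefficients and states the theorem.
Sections \ref{first} and \ref{second} prove it from the same general two- and
three-level formulas that are the input of Ref.~[\onlinecite{KYC}].
Section \ref{concl} contains a short discussion. For completeness, the
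Appendix derives the input formulas directly from $2\times2$ and $3\times3$
matrices. A reader who accepts them from Refs.~[\onlinecite{YK,YO}] can skip
it.

\section{The virial expansion}\label{VE}

For a set $S$ of sites, let $E_k$ be the eigenvalues of the principal
submatrix $H_S$, and put
\begin{equation}\label{Z}
 Z_S(t)=\sqrt\pi\,\Bigl\langle\sum_{k\ne l}
 \delta\Bigl(\frac{E_k+E_l}2\Bigr)e^{\ii t(E_k-E_l)}\Bigr\rangle,\qquad
 \tilde Z_S(t)=\Bigl\langle\sum_{k\ne l}e^{\ii t(E_k-E_l)}\Bigr\rangle .
\end{equation}
When $S$ contains all sites, $K=1+Z_S/N$ is the form-factor at the band
center, and $\tilde K=1+\tilde Z_S/N$ is the form-factor of the whole
spectrum. As usual, we omit the disconnected part, which is exponentially
small at large $t$. We also normalize by the density of states $N/\sqrt\pi$,
whose relative correction $O(b^2)$ \cite{DOS} enters $K$ only at third order.

Inclusion--exclusion gives $K=1+N^{-1}\sum_SW_S$, where
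$W_S=\sum_{T\subset S}(-1)^{|S|-|T|}Z_T$. In particular,
\[
 W_{12}=Z_{12},\qquad W_{123}=Z_{123}-Z_{12}-Z_{23}-Z_{13}.
\]
The virial expansion $K=1+bK_1+b^2K_2+\dots$ is made at fixed $x=bt$. Its
first two coefficients come from pairs and from triples of sites:
\begin{equation}\label{Kdef}
 K_\nu(N,x)=\lim_{b\to0}\frac1{Nb^\nu}\sum_{|S|=\nu+1}W_S(x/b),
 \qquad \nu=1,2 .
\end{equation}
Since $\tau\propto x/N$, the coefficients of the virial series
$\chi=1+b\chi^{(1)}+b^2\chi^{(2)}+\dots$ are
\begin{equation}\label{chidef}
 \chi^{(\nu)}=\lim_{\epsilon\to+0}\ \lim_{N\to\infty}K_\nu(N,\epsilon N).
\end{equation}
Starting from $\tilde Z_S$ one defines $\tilde W_S$, $\tilde K_\nu$ and
$\chi_0^{(\nu)}$ in the same way. This term-by-term limit is the meaning of
(\ref{main}), both in Ref.~[\onlinecite{KYC}] and here. Neither work bounds
the sum of the higher terms uniformly in $N$.

The following formulas hold for arbitrary off-diagonal variances. They are
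due to Yevtushenko and Kravtsov \cite{YK}, and the unfolding factors
$\sqrt2$ and $\sqrt3$ are found in the work of Yevtushenko and Ossipov
\cite{YO}.

\medskip\noindent{\bf Proposition.}
{\it Let $t\to\infty$, and let the quantities $t^2\langle|H_{ij}|^2\rangle$
tend to $y$ for a pair of sites, or to $y_1,y_2,y_3$ for a triple. Then
\begin{equation}\label{input}
 t\,W_{12}\to-4\sqrt\pi\,y\,e^{-y},\qquad t^2\,W_{123}\to2\,G(y_1,y_2,y_3),
\end{equation}
where
\begin{equation}\label{G}
 G=\sum_{k_1,k_2,k_3\ge0}
 \frac{2k_1k_2k_3-k_1k_2-k_2k_3-k_1k_3}{\Gamma(k_1+k_2+k_3-3/2)}
 \prod_{i=1}^3\frac{\Gamma(k_i-1/2)}{k_i!}\,(-y_i)^{k_i}.
\end{equation}
The limits of $t\tilde W_{12}$ and $t^2\tilde W_{123}$ are those in
(\ref{input}) divided by $\sqrt2$ and $\sqrt3$, respectively.}

\medskip
The series (\ref{G}) defines an entire function. The problem is to sum it
over all triples of sites when $x$ is large.

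\medskip\noindent{\bf Theorem.}
{\it For the unitary ensemble (\ref{model}), on the chain or on the ring,
the limits (\ref{chidef}) exist and equal
\begin{equation}\label{thm}
 \chi^{(1)}=-\sqrt2\,\pi,\qquad
 \chi^{(2)}=\Bigl(\frac8{\sqrt3}-4\Bigr)\pi^2 .
\end{equation}
Moreover, $K_\nu(N,x)\to\chi^{(\nu)}$ for $\nu=1,2$ whenever $x\to\infty$ and
$x/N\to0$. For the whole spectrum, $\chi_0^{(1)}=-\pi$ and
$\chi_0^{(2)}=\frac43(2-\sqrt3)\pi^2$.}

\medskip
The last sentence follows from (\ref{thm}) and the Proposition. In the proof
we measure distances in units of $\ell=x/\sqrt2$, so that a bond of length
$d=\ell j$ has $y=1/j^2$. The letter $c$ denotes absolute constants.

\section{Leading correction to the Poissonian value}\label{first}

Label a pair by its separation $m$, taken along the shorter arc on the ring.
There are $Nw$ pairs with a given $m$, where $w\le1$, and $w\to1$ if
$m/N\to0$. Put $u=m/\ell$. Then $2u/\pi\le j\le u$, and $j/u\to1$ if
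$m/N\to0$. By (\ref{input}),
\[
 K_1=-\frac{2\sqrt{2\pi}}{\ell}\sum_{m\ge1}w\,\frac{e^{-1/j^2}}{j^2}.
\]
This is a Riemann sum in $u$, with terms bounded by $c\,(1+u)^{-2}$. For
$x\to\infty$ and $x/N\to0$, dominated convergence gives the known value
\cite{ME,YK}
\begin{equation}\label{K1}
 K_1\to-2\sqrt{2\pi}\int_0^\infty\frac{e^{-1/u^2}}{u^2}\,\dd u
 =-\sqrt2\,\pi .
\end{equation}
If instead $N\to\infty$ at fixed $x/N$, then $w$ and $j$ still converge for
almost every $u$, and the same bound applies. Hence the inner limit in
(\ref{chidef}) exists, and the iterated limit equals the joint limit
(\ref{K1}).

\section{Correction of order $b^2$}\label{second}

\subsection{The three-level term}

Let $j_1,j_2,j_3$ be the scaled distances between three sites, and set
\[
 p=j_1j_2j_3,\qquad q=\tfrac12(j_1^2+j_2^2+j_3^2),\qquad
 \Pi(s)=\prod_{i=1}^3(1+sj_i^2).
\]
By $\sqrt\Pi$ we mean the product of the three principal square roots. Fix
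$\theta=3\pi/5$, and let $C_a$ be the contour made of the two rays
$\arg(s-a)=\pm\theta$, oriented upwards. Following Ref.~[\onlinecite{KYC}],
we insert into (\ref{G}) Hankel's formula
\begin{equation}\label{Hankel}
 \frac1{\Gamma(z)}=\int_{C_a}\frac{\dd s}{2\pi\ii}\,e^s s^{-z},\qquad a>0 .
\end{equation}
For large $a$ we have $|s|\ge2\max y_i$ on $C_a$, and we may sum under the
integral by the binomial theorem:
\[
 \sum_{k\ge0}\frac{\Gamma(k-1/2)}{k!}\Bigl(-\frac1{sj^2}\Bigr)^k
 =-2\sqrt\pi\,\frac{\sqrt{1+sj^2}}{j\sqrt s}.
\]
An extra factor $k$ in the summand multiplies this by $1/[2(1+sj^2)]$. The
polynomial in the numerator of (\ref{G}) therefore turns into
\[
 \frac{2}{8\Pi}-\frac{3+2sq}{4\Pi}=-\frac{1+sq}{2\Pi},
\]
and we obtain
\begin{equation}\label{Gint}
 G=4\pi^{3/2}\int_{C_a}\frac{\dd s}{2\pi\ii}\,e^s\,
 \frac{1+sq}{p\sqrt\Pi}.
\end{equation}
The integrand is analytic off the negative axis, so we can shift the contour
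to $a=1$.

The factor $1/p$ is not integrable over the positions of the sites. However,
$\int_{C_1}e^s\,\dd s=0$, so we are free to subtract it:
\begin{equation}\label{R}
 G=-4\pi^{3/2}\int_{C_1}\frac{\dd s}{2\pi\ii}\,e^sR(s),\qquad
 R(s)=\frac1p\left[1-\frac{1+sq}{\sqrt\Pi}\right].
\end{equation}

\subsection{Spatial scales that contribute}

The three sites form a triangle, degenerate in the case of the chain. By
Heron's formula its area $A$ satisfies
$4A^2=j_1^2j_2^2+j_2^2j_3^2+j_1^2j_3^2-q^2$. Also $2A=p\,\delta$, where
$\delta$ is the inverse diameter of the circumscribed circle. Thus
$\delta=0$ for the chain and $\delta=\pi\ell/N$ for the ring, and we may
assume $\delta\le1$. Expanding $\Pi$ in powers of $s$, we find
\begin{equation}\label{Heron}
 \Pi=(1+sq)^2+p^2s^2(s+\delta^2).
\end{equation}
This moves $p$ from the denominator of $R$ to its numerator:
\begin{equation}\label{R2}
 R(s)=\frac{p\,s^2(s+\delta^2)}{\Pi\,(1+z)},\qquad
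 z=\frac{1+sq}{\sqrt\Pi}.
\end{equation}

Let $s$ lie on $C_1$ or to the right of it. Then $|s|\ge\sin\theta$ and
$|1+sj^2|\ge(1+j^2)\sin\theta$. The arguments of $1+sq$ and of all
$1+sj_i^2$ have the same sign and are at most $\theta$ in modulus. Hence
$|\arg z|\le3\theta/2=9\pi/10$, and $|1+z|\ge\sin(\pi/10)$. It follows from
(\ref{R2}) and (\ref{R}) that
\begin{equation}\label{bound}
 |R(s)|\le c\,|s|^3\prod_{i=1}^3\frac1{1+j_i},\qquad
 |G|\le c\prod_{i=1}^3\frac1{1+j_i}.
\end{equation}

Label a triple by the two consecutive gaps $m,n$ between its sites. On the
ring, these are the arcs left after removing a longest one, with ties broken
arbitrarily. There are $Nw$ triples with given $m,n$, where $w\le1$, and
$w\to1$ if $(m+n)/N\to0$. By (\ref{input}),
\[
 K_2=\frac1{\ell^2}\sum_{m,n\ge1}w\,G .
\]
This is a Riemann sum in $u=m/\ell$ and $v=n/\ell$. In both geometries
$j_1\ge2u/\pi$, $j_2\ge2v/\pi$ and $j_3\ge\max(j_1,j_2)$. The product in
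(\ref{bound}) is therefore at most $c\,(1+u)^{-3/2}(1+v)^{-3/2}$, which is
integrable. For $x\to\infty$ and $x/N\to0$, dominated convergence gives
\begin{equation}\label{K2}
 K_2\to\int_0^\infty\!\!\int_0^\infty G\,\dd u\,\dd v,\qquad
 (j_1,j_2,j_3)=(u,\,v,\,u+v).
\end{equation}
As in Section \ref{first}, the same bound shows that the inner limit in
(\ref{chidef}) exists. Thus $\chi^{(2)}$ exists and equals (\ref{K2}). In
particular, it comes from distances of order $x$ and is the same for the
chain and the ring.

\subsection{The second virial coefficient}

From now on $\delta=0$, $q=u^2+uv+v^2$ and $p=uv(u+v)$. For real $s>1$,
rescaling $u$ and $v$ by $\sqrt s$ gives
\begin{equation}\label{I}
 \int_0^\infty\!\!\int_0^\infty R(s)\,\dd u\,\dd v=\sqrt s\;I,\qquad
 I=\int_0^\infty\!\!\int_0^\infty\frac{\dd u\,\dd v}{p}
 \left[1-\frac{1+q}{\sqrt{(1+q)^2+p^2}}\right].
\end{equation}
(Such a rescaling was used for the return probability in
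Ref.~[\onlinecite{KOY}].) By (\ref{bound}), the left-hand side is analytic to
the right of $C_1$ and continuous up to $C_1$, so (\ref{I}) holds on the
contour. The same bound lets us exchange the integrations in (\ref{R}) and
(\ref{K2}). Using (\ref{Hankel}) once more, we get
\begin{equation}\label{chiI}
 \chi^{(2)}=-\frac{4\pi^{3/2}}{\Gamma(-1/2)}\,I=2\pi I .
\end{equation}

To compute $I$, take polar coordinates for the quadratic form $q$:
\[
 u=\frac{2r}{\sqrt3}\sin\frac\psi3,\qquad
 v=\frac{2r}{\sqrt3}\sin\frac{\pi-\psi}3,\qquad 0<\psi<\pi .
\]
The triple-angle formula gives
\[
 q=r^2,\qquad p=\frac{2r^3}{3\sqrt3}\sin\psi,\qquad
 \frac{\dd u\,\dd v}{p}=\frac{\dd r\,\dd\psi}{r^2\sin\psi}.
\]
With $k=2r^3/[3\sqrt3\,(1+r^2)]$, the angular integral is
\[
 \int_0^\pi\frac{\dd\psi}{\sin\psi}
 \left[1-\frac1{\sqrt{1+k^2\sin^2\psi}}\right]=\ln(1+k^2).
\]
Indeed, both sides vanish at $k=0$, and the derivative of the left-hand side
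is $\int_{-1}^1k\,(1+k^2-k^2\xi^2)^{-3/2}\dd\xi=2k/(1+k^2)$. The argument of
the logarithm factorizes:
\begin{equation}\label{factor}
 1+k^2=\frac{(1+r^2/3)^2\,(1+4r^2/3)}{(1+r^2)^2}.
\end{equation}
Since $\int_0^\infty r^{-2}\ln(1+a^2r^2)\,\dd r=\pi a$ for $a>0$, we find
\begin{equation}\label{result}
 I=\pi\Bigl(\frac2{\sqrt3}+\frac2{\sqrt3}-2\Bigr),\qquad
 \chi^{(2)}=2\pi I=\Bigl(\frac8{\sqrt3}-4\Bigr)\pi^2 .
\end{equation}
This completes the proof of the Theorem.

\section{Conclusions and Discussion}\label{concl}

Comparing (\ref{thm}) with (\ref{MNS}), we recover the conclusion of
Ref.~[\onlinecite{KYC}]. In the unitary class the two series agree at first
order and differ at second order:
\[
 \chi_{\rm MNS}-\chi_{\rm PLBRM}=(2-\sqrt2)(\pi b)^2+\dots
\]
The simple form of the coefficient, which was pointed out in that work, is
accounted for by the two polynomial identities (\ref{Heron}) and
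(\ref{factor}). The first of them also justifies the continuum limit.

We note that the function of $\zeta$ in (\ref{Li}) reproduces both
coefficients (\ref{thm}) if $\zeta$ is fixed by
$-{\rm Li}_{1/2}(-\zeta)=2\pi b$ instead of $\ln(1+\zeta)=2\pi b$. We do not
know whether a relation of this kind extends to higher orders.

\appendix

\section*{Appendix: The two- and three-level formulas}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

Here we prove the Proposition without the graph coloring of
Ref.~[\onlinecite{YK}] or the supersymmetry of Ref.~[\onlinecite{YO}].
Let $n=|S|$, let $B$ be the traceless part of $tH_S$, and let $\lambda_k$ be
its eigenvalues. We denote the off-diagonal variances of $B$ by $y$ or $y_i$.
All limits below are uniform for bounded variances.

The variable $\Tr H_S/n$ is independent of $B$ and has density
$\sqrt{n/\pi}\,e^{-nE^2}$. Integrating over it gives
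\begin{equation}\label{unfold}
 Z_S=\sqrt n\,\Bigl\langle\sum_{k\ne l}e^{\ii(\lambda_k-\lambda_l)}\,
 e^{-n(\lambda_k+\lambda_l)^2/4t^2}\Bigr\rangle .
\end{equation}

\noindent{\bf Two levels.}
Here $\lambda_1+\lambda_2=0$, so $Z_{12}=\sqrt2\,\tilde Z_{12}$. The spacing
$|\lambda_1-\lambda_2|$ is the length of a Gaussian vector
$\xi\in\mathbb R^3$ with variances $t^2,2y,2y$. The function
$\sin(u|\xi|)/(u|\xi|)$ is the mean of $e^{\ii k\cdot\xi}$ over the sphere
$|k|=u$. Hence
\[
 \tilde Z_{12}=2\langle\cos|\xi|\rangle
 =\partial_u\int_{-u}^{u}e^{-t^2a^2/2-y(u^2-a^2)}\dd a\,\Big|_{u=1}
 =-\frac{2\sqrt{2\pi}}{t}\,ye^{-y}+O(t^{-3}),
\]
as claimed.

\medskip\noindent{\bf Three levels: reduction to a flat diagonal.}
For a function of the three variances, write
\[
 F^c=F(y_1,y_2,y_3)-F(y_1,0,0)-F(0,y_2,0)-F(0,0,y_3)+2F(0,0,0).
\]
If $H_S$ splits into independent blocks, two eigenvalues from different
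blocks give an exponentially small contribution to (\ref{Z}). This is seen by
integrating over the Gaussian traces of the two blocks. Up to such terms,
$W_{123}=Z_{123}^c$ and $\tilde W_{123}=\tilde Z_{123}^c$.

On the plane $\mu_1+\mu_2+\mu_3=0$ define
\[
 \Phi_t(\mu;y)=\Bigl\langle\sum_{\sigma\in S_3}
 e^{\ii\sum_k\mu_k\lambda_{\sigma(k)}}\Bigr\rangle ,
\]
so that $\tilde Z_{123}=\Phi_t(\mu^*;y)$ with $\mu^*=(1,0,-1)$. The law of $B$
is $t^{-2}\exp(-\sum B_{ii}^2/t^2)$ times a $t$-independent measure which is
flat in the diagonal entries. Thus $t^2\Phi_t$ tends to a tempered
distribution $\Phi(\mu;y)$. The identity
$\sum B_{ii}^2=|\lambda|^2-2\sum_{i<j}|B_{ij}|^2$ gives, for large $t$, the
exact relation
\begin{equation}\label{conv}
 t^2\tilde Z_{123}=\frac{(\gamma_t*\Phi)(\mu^*;y')}{\prod_i(1-2y_i/t^2)},
 \qquad y_i'=\frac{y_i}{1-2y_i/t^2}.
\end{equation}
Here $\gamma_t(\mu)$ is the normalized Gaussian of width $\sim1/t$ whose
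Fourier transform is $e^{-|\lambda|^2/t^2}$. By (\ref{unfold}),
$t^2Z_{123}/\sqrt3$ is given by the same formula, with $|\lambda|^2$ replaced
by $|\lambda|^2+3\lambda_2^2/4$. It remains to find $\Phi$ near $\mu^*$.

\medskip\noindent{\bf A formula for $\Phi$.}
Let $V(\mu)=\prod_{k<l}(\mu_k-\mu_l)$ and $M=U\,{\rm diag}(\mu)\,U^\dagger$.
With the normalized Haar measure on $U(3)$, the
Harish-Chandra--Itzykson--Zuber formula \cite{HCIZ} reads
\[
 V(\mu)\int\dd U\,e^{\ii\Tr MB}
 =2\,\frac{\det(e^{\ii\mu_k\lambda_l})}{V(\ii\lambda)} .
\]
The operator $V(\partial_\mu)$ turns the right-hand side into twice the
permanent. This is the Fourier form of the {\it derivative principle}
\cite{DP}. Averaging over $B$ gives
\begin{equation}\label{DP}
 \Phi_t=\tfrac12V(\partial)\Bigl[V(\mu)\int\dd U\,
 e^{-\frac{t^2}4\sum M_{ii}^2-\sum y_i|z_i|^2}\Bigr],
\end{equation}
where $z=(M_{23},M_{31},M_{12})$.

Put $Q=\frac12\Tr M^2$ and $D=\det M$. By Weyl's integration formula, the
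measure $\dd M_{11}\dd M_{22}\,\dd^6z$ on traceless matrices equals
$\frac{\pi^3}2|V|\,\dd Q\,\dd D\,\dd U$. Also
\[
 t^2e^{-\frac{t^2}4\sum M_{ii}^2}\to
 \frac{4\pi}{\sqrt3}\,\delta(M_{11})\,\delta(M_{22}).
\]
The bracket in (\ref{DP}) is antisymmetric in $\mu$, so it suffices to pair
it with antisymmetric test functions. Each of these is $V$ times a
continuous, rapidly decreasing invariant function of $M$. We obtain
\begin{gather}
 \Phi=\frac{4\pi}{\sqrt3}\,V(\partial)\bigl[f\,{\rm sign}\,V\bigr],
 \label{Phi}\\
 f=\int_{\mathbb C^3}\frac{\dd^6z}{\pi^3}\,\delta(Q-|z|^2)\,
 \delta(D-2\,{\rm Re}\,z_1z_2z_3)\,e^{-\sum y_i|z_i|^2}.\label{f}
\end{gather}
The point $\mu^*$ has $Q=1$, $D=0$ and $V>0$.

\medskip\noindent{\bf Regularity of $f$.}
Fix $r=|z_1|$ and $L=|z_2|^2+|z_3|^2=Q-r^2$. The vector
$(|z_2|^2-|z_3|^2,\,2z_1z_2z_3/r)\in\mathbb R\times\mathbb C$ is then
uniformly distributed on the sphere of radius $L$. Therefore
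\[
 f=\int\dd r\int_0^\pi\frac{\dd\phi}{\pi}
 \exp\Bigl[-y_1r^2-\frac{y_2+y_3}2L
 -\frac{y_2-y_3}2\sqrt{L^2-D^2/r^2}\,\cos\phi\Bigr],
\]
where $r>0$ runs over the interval $r(Q-r^2)\ge|D|$. In particular,
$0\le f\le\sqrt Q$.

The inner integral is an entire function of $y$, $Q$, $r^2$ and $D^2/r^2$.
Only even powers of $r$ occur, so its termwise primitive is $r$ times another
such function. At the two endpoints $D^2/r^2=(Q-r^2)^2$. Near $(Q,D)=(1,0)$
these endpoints are simple roots of $r(Q-r^2)=|D|$. Consequently $f$ is
analytic in $(Q,|D|)$ near $(1,0)$, and entire in $y$.

\medskip\noindent{\bf Taylor coefficients.}
Write $f=\sum_kf_k\prod_i(-y_i)^{k_i}/k_i!$ and $\kappa=k_1+k_2+k_3$. By
homogeneity, $f_k=Q^{\kappa+1/2}g_k(|D|Q^{-3/2})$, where $g_k$ is bounded and
is analytic at zero. The combination $f^c$ retains exactly the terms with at
least two nonzero $k_i$. By symmetry let $k_1,k_2\ge1$. Setting $r_i=|z_i|$
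and $z_1z_2z_3=r_1r_2(\xi+\ii\eta)$ in (\ref{f}), we get
\[
 \int_0^\infty e^{-Q}f_k\,\dd Q=\frac2\pi\int_0^\infty\!\!\int_0^\infty
 r_1^{2k_1}r_2^{2k_2}e^{-r_1^2-r_2^2}\,
 h\Bigl(\frac{D^2}{4r_1^2r_2^2}\Bigr)\dd r_1\dd r_2 ,
\]
where $h(a)=\int_{\mathbb R}(\eta^2+a)^{k_3}e^{-\eta^2-a}\dd\eta$. The function
$h$ is Lipschitz on $a\ge0$, with $h(0)=\Gamma(k_3+\frac12)$ and
$h'(0)=\frac12\Gamma(k_3-\frac12)$. Since $k_1,k_2\ge1$, dominated convergence
allows us to expand both sides at small $D$:
\begin{multline*}
 g_k(0)\,\Gamma(\kappa+\tfrac32)+|D|\,g_k'(0)\,\Gamma(\kappa)
 +\tfrac12D^2g_k''(0)\,\Gamma(\kappa-\tfrac32)\\
 =\frac1{2\pi}\prod_i\Gamma(k_i+\tfrac12)
 +\frac{D^2}{16\pi}\prod_i\Gamma(k_i-\tfrac12)+o(D^2).
\end{multline*}
Thus there is no term linear in $|D|$, and
\begin{equation}\label{fk}
 f_k=\frac{\prod_i\Gamma(k_i+\frac12)}{2\pi\,\Gamma(\kappa+\frac32)}\,
 Q^{\kappa+1/2}
 +\frac{\prod_i\Gamma(k_i-\frac12)}{16\pi\,\Gamma(\kappa-\frac32)}\,
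 D^2Q^{\kappa-5/2}+O(|D|^3).
\end{equation}

Use the coordinates $\mu=(u-v/2,\,v,\,-u-v/2)$, in which
\[
 Q=u^2+\tfrac34v^2,\qquad D=-v(u^2-\tfrac14v^2),\qquad
 V(\partial)=\partial_u(\tfrac14\partial_u^2-\partial_v^2).
\]
Near $\mu^*$, the function $f^c$ is an analytic function plus $|v|^3$ times
another one. Since $V(\partial)$ contains only two $v$-derivatives, $\Phi^c$
is continuous in $(\mu,y)$ there, and the $|v|^3$ term does not contribute at
$\mu^*$. At this point $V(\partial)$ sends $Q^{\kappa+1/2}$ to
$2(\kappa+\frac12)(\kappa-\frac12)(\kappa-\frac32)$ and $D^2Q^{\kappa-5/2}$ to
$-2(2\kappa-1)$. So (\ref{fk}) gives
\[
 V(\partial)f_k(\mu^*)=
 \frac{\prod_i\Gamma(k_i-\frac12)}{8\pi\,\Gamma(\kappa-\frac32)}
 \Bigl[\prod_i(2k_i-1)-(2\kappa-1)\Bigr].
\]
The bracket equals $4(2k_1k_2k_3-k_1k_2-k_2k_3-k_1k_3)$, which vanishes for
the indices absent from $f^c$. By (\ref{Phi}) and (\ref{G}),
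$\Phi^c(\mu^*;y)=2G/\sqrt3$.

\medskip\noindent{\bf The limit $t\to\infty$.}
Since $0\le f\le\sqrt Q$, the region outside a fixed neighborhood of $\mu^*$
gives an exponentially small contribution to (\ref{conv}). Inside it, $f$ and
its $u$-derivatives are Lipschitz. Moving one $v$-derivative onto $\gamma_t$
then shows that $(\gamma_t*\Phi)(\mu^*)=O(t)$. The denominator in
(\ref{conv}) can therefore be replaced by $1$, with an error $O(1/t)$. Forming
the combination $F^c$ and using the continuity of $\Phi^c$, we conclude that
\[
 t^2\tilde W_{123}=(\gamma_t*\Phi^c)(\mu^*;y')+O(1/t)\to\frac{2G}{\sqrt3}.
\]
The same argument with the second Gaussian gives $t^2W_{123}\to2G$. This
proves the Proposition.

\end{document}
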